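\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\ox}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\DPS}{\mathrm{DPS}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}

\title{\Large\textbf{Quasi-polynomial lower bounds for semidefinite relaxations\\ of separable states, and applications to the DPS hierarchy}}
\author{Claude}
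\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a semidefinite relaxation of the separable states on $\CC^d\ox\CC^d$ must be in order to solve the Best Separable State problem with additive error $\delta$. Put $L=\delta^{-2}\log^2 d$. For $d^{-1/2}\le\delta\le\delta_0$, with $\delta_0<1$ fixed, we show that every relaxation whose feasible set does not depend on the objective has size $\exp(\Omega(L/\log^2L))$. The bound already holds for one-way LOCC measurements, for which the DPS hierarchy achieves size $\exp(O(L))$ by a theorem of Brand\~ao, Christandl and Yard. It follows that no relaxation of polynomial size lies within a fixed trace distance less than one of the separable states, and that the optimal size at distance $d^{-1/2}$ is $2^{\Theta(d)}$. We also show that, for a small fixed error on one-way measurements and large local dimensions $d_A,d_B$, the required level of the DPS hierarchy has order exactly $\min\{d_B,\log d_A\}$. The hard instances are Toeplitz operators of matrix-valued polynomials on the sphere, built from random cubic tensors.
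\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

The subject of this paper is linear optimization over the separable quantum states. Let $\Sep(d_A,d_B)$ be the convex hull of the matrices $xx^\dagger\ox yy^\dagger$, where $x\in\CC^{d_A}$ and $y\in\CC^{d_B}$ are unit vectors. A \emph{test} is a Hermitian matrix $M$ on $\CC^{d_A}\ox\CC^{d_B}$ with $0\le M\le I$. The Best Separable State problem asks for
\begin{equation}\label{eq:hsep}
h_{\Sep}(M)=\max_{\rho\in\Sep(d_A,d_B)}\tr[M\rho]=\max_{\|x\|=\|y\|=1}(x\ox y)^\dagger M(x\ox y).
\end{equation}
This is the maximum of a biquadratic form on a product of two spheres. It is also the largest probability with which two unentangled parties can pass the test.

The standard upper bounds on \eqref{eq:hsep} come from the hierarchy of Doherty, Parrilo and Spedalieri (DPS) \cite{DPS04}, which is dual to a sum-of-squares hierarchy. Navascu\'es, Owari and Plenio \cite{NOP09} proved that its error at level $\ell$ is $O(d_B^2/\ell^2)$. Fang and Fawzi \cite{FF21} derived this from a general theorem on matrix-valued polynomials on the sphere. These estimates become informative when $\ell$ is of order $d_B$, and by then the semidefinite program has exponential size. We ask what accuracy is possible with smaller programs, whether or not they come from a hierarchy.

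\subsection{Semidefinite relaxations}

Let $\bS^r_+$ be the cone of real positive semidefinite matrices of order $r$. A \emph{semidefinite relaxation of size $r$} is a set of Hermitian matrices
\[
K=\pi(\bS^r_+\cap W)\supseteq\Sep(d_A,d_B),
\]
where $W$ is an affine subspace and $\pi$ is a linear map. The same set $K$ is used for all tests, and no assumption is made on how it is constructed. We write $h_K(M)=\sup_{\rho\in K}\tr[M\rho]$. We say that $K$ has \emph{error at most $\delta$} on a class of tests if $h_K(M)\le h_{\Sep}(M)+\delta$ for all $M$ in the class.

A test is \emph{one-way} (or one-way LOCC) if
\begin{equation}\label{eq:oneway}
M=\sum_i E_i\ox\Pi_i,\qquad 0\le E_i\le I,\quad \Pi_i\ge0,\quad\sum_i\Pi_i\le I .
\end{equation}
Here party $B$ performs a measurement and tells the outcome $i$ to party $A$, who then decides whether to accept. Brand\~ao, Christandl and Yard \cite{BCY11} (see also \cite{BH17}) proved that for such tests
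\begin{equation}\label{eq:bcy}
h_{\DPS_\ell}(M)\le h_{\Sep}(M)+C\sqrt{\frac{\log d_A}{\ell}},
\end{equation}
with $C$ an absolute constant. For $d_A=d_B=d$ this gives error $\delta$ with a relaxation of size $\exp(O(\delta^{-2}\log^2d))$. Our main result says that no relaxation does substantially better, either in $d$ or in $\delta$.

\begin{theorem}\label{thm:main}
For every $\delta_0\in(0,1)$ there is $c>0$ with the following property. Let $d\ge3$, let $d^{-1/2}\le\delta\le\delta_0$, and put $L=\delta^{-2}\log^2d$. Every semidefinite relaxation of $\Sep(d,d)$ with error at most $\delta$ on one-way tests has size at least
\[
\exp\left(\frac{c\,L}{\log^2L}\right).
\]
\end{theorem}

We add a few comments on this statement.
\begin{itemize}
\item Suppose $K$ consists of states within trace distance $\delta$ of $\Sep(d,d)$, the trace distance being half the trace norm of the difference. Then $K$ has error at most $\delta$ on all tests, so the theorem applies to it.
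\item For every fixed $\delta<1$ the bound is $d^{\,\Omega(\log d/(\log\log d)^2)}$. Thus a relaxation of polynomial size that consists of states must contain states at trace distance $1-o(1)$ from all separable states.
\item At $\delta=d^{-1/2}$ the bound is $2^{\Omega(d)}$. Together with the de Finetti theorem of Jeronimo, Wu and Xu \cite{JWX26}, this identifies $d^{-1/2}$ as the order of the error at which exponential size becomes necessary. This holds both for one-way tests and for all tests; see the end of Section~\ref{sec:proof}.
\item For one-way tests, the logarithm of the optimal size is now known up to the factor $\log^2L$ in the whole range of the theorem. For general tests and $\delta\gg d^{-1/2}$ we do not prove a matching upper bound.
\end{itemize}

Fawzi \cite{Faw21} showed that $\Sep(d,d)$ has no exact semidefinite representation when $d\ge3$. Harrow, Natarajan and Wu \cite{HNW19}, building on Lee, Raghavendra and Steurer \cite{LRS15}, proved a size lower bound $d^{\log d/\mathrm{polyloglog}\,d}$ at error $O(1/d^2)$. Gharibian, Hecht and Rudolph \cite{GHR26} strengthened that bound and extended it to larger errors. For the special relaxations that are images of quantum channels, stronger bounds at constant error are known \cite{BGH26}.

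Exponential or nearly exponential size bounds have recently been proved for matching, for constraint satisfaction and for other problems \cite{Ope26,KL26,BI26}. At some small constant error, a quasi-polynomial bound for separable states can presumably also be obtained by combining \cite{KL26} with the reductions in \cite{HNW19}. Reductions of this kind start from sparse instances, and for the related problem of free games they give $\delta^{-1}$ in the exponent, against $\delta^{-2}$ in the upper bound \cite{AIM14}. To reach $\delta^{-2}$ we use a direct construction from dense tensors.

\subsection{The level of the DPS hierarchy}

The same construction gives a sharper statement about the level of the hierarchy. Throughout, $\DPS_\ell$ extends the system $B$, as in \cite{FF21}. The definition is recalled in Section~\ref{sec:dps}.

\begin{theorem}\label{thm:dps}
There are absolute constants $c,\delta_1>0$ with the following property. Let $0<\delta\le\delta_1$ and $d_A,d_B\ge\delta^{-2}$. If $\DPS_\ell(d_A,d_B)$ has error at most $\delta$ on one-way tests, then
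\[
\ell\ \ge\ c\,\min\left\{d_B,\ \frac{\log d_A}{\delta^2\log(1/\delta)}\right\}.
\]
\end{theorem}

For fixed $\delta\le\delta_1$ and $d_A,d_B\ge\delta^{-2}$, the required level is therefore $\Theta(\min\{d_B,\log d_A\})$. The two upper bounds are those of \cite{NOP09,FF21} and \eqref{eq:bcy}. The earlier lower bound at constant error, for $d_A=d_B=d$, was $\log d/\mathrm{polyloglog}\,d$ \cite{HNW19}.

In fixed dimension, the positive partial transpose constraints improve the rate of convergence from $\ell^{-1}$ to $\ell^{-2}$, and the latter rate is optimal \cite{NOP09,ZB26}. The proof of \eqref{eq:bcy} does not use these constraints. Theorem~\ref{thm:dps} shows that when $d_A=d_B\ge\delta^{-2}$, they reduce the level given by \eqref{eq:bcy} by a factor of at most $O(\log(1/\delta))$.

\subsection{Overview of proof}

Let $T$ be an $n\times n\times n$ tensor of random signs. With high probability, its largest value on triples of unit vectors is $O(\sqrt n)$. Compare this with a \emph{planted} tensor, whose entries are slightly biased towards a rank-one sign tensor $u\ox v\ox w$, so that this value increases by a large constant factor. We first show that a relaxation of size $e^{o(n)}$ cannot certify, for typical tensors, an inequality of low degree in $T$ that fails on average for planted ones. The tool is a sum-of-squares representation of smoothed positive semidefinite functions on the cube, with a dimension-free bound on the Gram matrix.

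The second step turns $T$ into a test in dimension much smaller than $e^n$. The states of party $B$ are the polynomials $y$ of degree at most $b$ on $S^{n-1}$. Measuring such a state produces a point $\omega$ with density $|y(\omega)|^2$. The polynomial kernel $q(\langle\omega,u\rangle/\sqrt n)^2$ moves the mean of $\omega$ by about $\sqrt{b/n}$ in the direction of $u$. On the other hand, no state of $B$ moves the mean of any $1$-Lipschitz function by more than $O(\sqrt{b/n})$.

Party $A$ holds $a$ particles and responds with a bounded, odd, matrix-valued polynomial $F_T(\omega)$. For typical $T$ this polynomial is $\sqrt a$-Lipschitz, so separable states pass with probability at most $\frac12+O(\sqrt{ab/n})$. For planted $T$ the excess over $\frac12$ is larger by a constant factor. Hence error $\delta\approx\sqrt{ab/n}$ requires size $e^{\Omega(n)}=\exp(\Omega(ab/\delta^2))$. The local dimensions are $n^{O(a)}$ and $n^{O(b)}$, and taking $a=b\approx\log d/\log n$ gives Theorem~\ref{thm:main}.

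Several ingredients have antecedents. The kernels $q^2$ and the generalized Toeplitz matrices of Gegenbauer polynomials are the tools of \cite{FF21}. We use them at degrees far below the dimension, and for a lower bound. The plan of comparing an arbitrary factorization with squares of low degree comes from \cite{LRS15}. Truncating the planted density is the pseudo-calibration method \cite{BHK19,HKP17}, and the moment computation that goes with it is familiar from tensor PCA \cite{KWB19}. Factoring a positive matrix function one variable at a time follows Dritschel's approach to the multivariate Fej\'er--Riesz theorem \cite{Dri04}. We give a full proof of the first step, but do not claim that it is out of reach of the methods of \cite{Ope26,KL26,BI26}. Encoding $n$ bits in about $\sqrt n$ small quantum registers goes back to Aaronson, Beigi, Drucker, Fefferman and Shor \cite{ABD09}, and, with local measurements, to Chen and Drucker \cite{CD10}.

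\subsection*{Organization}

Section~\ref{sec:bg} collects the facts we need about the sphere, the cube and semidefinite factorizations. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:dps} in Section~\ref{sec:dps}. Two auxiliary results are proved in the appendices.

\section{Background}\label{sec:bg}

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm on a probability space.

\paragraph{Polynomials on the sphere}
Let $n\ge8$ and let $\sigma$ be the uniform probability measure on $S^{n-1}\subset\RR^n$. Let $\cP_b\subset L^2(\sigma)$ be the space of complex polynomials of degree at most $b$. Its dimension is at most $\binom{n+b}{b}$.

Let $p_0,p_1,\ldots$ be the Gegenbauer polynomials, normalized to be orthonormal for the law of one coordinate of a uniform point of $S^{n-1}$. With $p_{-1}=0$ and $\alpha_0=0$ they satisfy
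\begin{equation}\label{eq:rec}
t\,p_j=\alpha_{j+1}p_{j+1}+\alpha_jp_{j-1},\qquad
\alpha_j=\sqrt{\frac{j(j+n-3)}{(2j+n-2)(2j+n-4)}} .
\end{equation}
We will use the estimates
\begin{equation}\label{eq:alpha}
\alpha_j\le\sqrt{j/n}\quad(j\ge1),\qquad\qquad \alpha_j\ge\tfrac12\sqrt{j/n}\quad(1\le j\le n/4).
\end{equation}
The first follows from $(2j+n-2)(2j+n-4)-n(j+n-3)=(j-1)(3n+4j-8)\ge0$. For the second, the numerator in \eqref{eq:rec} is at least $3jn/4$ and the denominator is at most $9n^2/4$.

The next lemma says that the square of a polynomial of low degree is close to the uniform density when tested against Lipschitz functions.

\begin{lemma}\label{lem:lip}
Let $1\le b\le n$ and let $y\in\cP_b$ satisfy $\int|y|^2d\sigma=1$. If $g:S^{n-1}\to\RR$ is $\Lambda$-Lipschitz and $\int g\,d\sigma=0$, then
\[
\int g\,|y|^2\,d\sigma\le4\Lambda\sqrt{b/n}.
\]
\end{lemma}

\begin{proof}
The logarithmic Sobolev inequality on the sphere \cite{MW82} states that $\int f^2\log f^2\,d\sigma\le\frac{2}{n-1}\int\|\nabla f\|^2d\sigma$ whenever $\int f^2d\sigma=1$. Spherical harmonics of degree $j$ have Laplace eigenvalue $j(j+n-2)$. Taking $f=|y|$ therefore gives
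\[
\int|y|^2\log|y|^2\,d\sigma\le\frac{2b(b+n-2)}{n-1}\le4b .
\]
By Herbst's argument \cite[Section 5.4]{BGL14}, the same inequality implies $\log\int e^{\lambda g}d\sigma\le\lambda^2\Lambda^2/(2(n-1))$. The variational formula for entropy now gives, for every $\lambda>0$,
\[
\lambda\int g|y|^2d\sigma\le\int|y|^2\log|y|^2d\sigma+\log\int e^{\lambda g}d\sigma\le4b+\frac{\lambda^2\Lambda^2}{2(n-1)} .
\]
The best choice of $\lambda$ yields the bound $\Lambda\sqrt{8b/(n-1)}\le4\Lambda\sqrt{b/n}$.
\end{proof}

\paragraph{Factorizations}
We use the size of a relaxation only through the following standard lemma \cite{GPT13,FMP15}. The normalization is a variant of the one in \cite{BDP15}. A proof is included in Appendix~\ref{app:fact}.

\begin{lemma}\label{lem:fact}
Let $K$ be a relaxation of size $r$ and let $\gamma\le1$. Let $(\rho_z)$ be a finite family of states in $K$, and let $(M_T)$ be a family of tests with $h_K(M_T)\le\gamma$. There are real positive semidefinite matrices $X(z)$ and $Y(T)$ of a common order such that
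\[
\gamma-\tr[M_T\rho_z]=\tr[X(z)Y(T)],\qquad \tr X(z)\le r+1,\qquad \tr Y(T)\le1 .
\]
\end{lemma}

\paragraph{Functions on the cube}
A scalar or matrix function on $\{\pm1\}^N$ has a unique expansion $Y(T)=\sum_{S\subseteq[N]}\widehat Y(S)T^S$, where $T^S=\prod_{e\in S}T_e$. Its degree is the largest $|S|$ with $\widehat Y(S)\ne0$. Bonami's inequality states that $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$ and real $f$ of degree at most $k$ \cite[Theorem 9.21]{ODo14}. In particular, for independent uniform signs $u_1,\ldots,u_n$,
\begin{equation}\label{eq:khin}
\EE|u_1+\dots+u_n|^s\le(sn)^{s/2}\qquad(s=1,2,\ldots).
\end{equation}

\paragraph{A technical lemma}
If $Y$ has positive semidefinite values, then so does the smoothed function $\sum_S\beta^{|S|}\widehat Y(S)T^S$ for $0\le\beta\le1$, and it is therefore a sum of squares on the cube. The next proposition provides a Gram matrix for it whose blocks decay at nearly the same rate as its Fourier coefficients.

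\begin{proposition}\label{prop:gram}
Let $Y:\{\pm1\}^N\to\bS^m_+$ and $0<\beta\le1/2$. There is a positive semidefinite block matrix $G=(G_{IJ})_{I,J\subseteq[N]}$, with real $m\times m$ blocks, such that $\|G\|_F^2\le\EE_T\|Y(T)\|_F^2$ and
\begin{equation}\label{eq:gram}
\beta^{|S|}\,\widehat Y(S)=\sum_{I\triangle J=S}(\sqrt2\,\beta)^{|I|+|J|}\,G_{IJ}\qquad\text{for all }S\subseteq[N].
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:gram}. Note that the bound on $G$ involves neither $N$ nor $m$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We prove a more flexible statement, in which the two local dimensions can be chosen separately. For positive integers $n,a,b$ put
\[
\eps=\sqrt{\frac{ab}{n}},\qquad D_A=\binom{2n+a-1}{a},\qquad D_B=\binom{n+b}{b}.
\]

\begin{theorem}\label{thm:param}
There are absolute constants $\eps_0,c_0>0$ such that the following holds for every semidefinite relaxation $K$ of $\Sep(d_A,d_B)$.
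\begin{itemize}
\item[(i)] Suppose $\eps\le\eps_0$, $d_A\ge D_A$ and $d_B\ge D_B$. If $K$ has error at most $\eps$ on one-way tests, then its size is at least $e^{c_0n}$.
\item[(ii)] For every $\delta_0\in(0,1)$ there are $\eps_1\in(0,\eps_0]$ and a positive integer $s_0$, depending only on $\delta_0$, with the following property. Suppose $\eps_1/2\le\eps\le\eps_1$, $b\ge2s_0$, $d_A\ge D_A^{2s_0}$ and $d_B\ge D_B^{2s_0}$. If $K$ has error at most $\delta_0$ on one-way tests, then its size is at least $e^{c_0n}$.
\end{itemize}
\end{theorem}

We make no attempt to optimize constants. Set
\[
\kappa=480,\qquad \beta=\kappa/n,\qquad k=\lfloor10^{-5}\kappa^{-4}n\rfloor ,
\]
and assume from now on that $\eps\le\eps_0\le10^{-3}\kappa^{-2}$. Since $ab=\eps^2n$ is a positive integer,
\begin{equation}\label{eq:params}
ab\le k,\qquad n\ge\eps^{-2}\ge10^6\kappa^4 .
\end{equation}

\paragraph{Typical and planted tensors}
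Let $N=n^3$ and regard $T\in\{\pm1\}^N$ as a trilinear form on $\RR^n$. Let $\|T\|$ be its maximum on triples of unit vectors, and put
\[
\Omega=\{T\in\{\pm1\}^N:\ \|T\|\le10\sqrt n\}.
\]
The sphere has a $\frac16$-net with at most $13^n$ points, and $\|T\|$ is at most twice the maximum of $T$ on triples from this net. By Hoeffding's inequality, a uniformly random $T$ thus satisfies
\begin{equation}\label{eq:omega}
\Pr[T\notin\Omega]\le13^{3n}e^{-25n/2}\le e^{-n}.
\end{equation}

For $z=(u,v,w)\in(\{\pm1\}^n)^3$ let $\phi_z=u\ox v\ox w\in\{\pm1\}^N$. The \emph{planted distribution} $\mu_z$ is the product measure on $\{\pm1\}^N$ with mean $\beta\phi_z$. Expectations over $z$ or $T$ are uniform unless another distribution is indicated.

\begin{proposition}\label{prop:planted}
Let $K$ be a relaxation of size $r$ and let $\gamma\le1$. Suppose we are given a state $\rho_z\in K$ for each $z$, and a test $M_T$ with $h_K(M_T)\le\gamma$ for each $T\in\Omega$. Let $V(z,T)$ be a real function defined for all $z$ and $T$, of degree at most $k$ in $T$, which equals $\tr[M_T\rho_z]$ when $T\in\Omega$. Then
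\[
\EE_z\,\EE_{T\sim\mu_z}V(z,T)\le\gamma+4(r+1)\,2^{-k/2}.
\]
\end{proposition}

\begin{proof}
Put $f_z(T)=\gamma-V(z,T)$ and $R=r+1$. Then $0\le f_z\le1$ on $\Omega$. Since $f_z$ has degree at most $k$,
\[
\EE_{T\sim\mu_z}f_z(T)=\EE_T[f_z(T)\Psi_z(T)],\qquad\text{where}\quad\Psi_z(T)=\sum_{|S|\le2k}\beta^{|S|}\phi_z^S\,T^S .
\]
We treat the contributions of $\Omega$ and of its complement separately.

\emph{Step 1: tensors outside $\Omega$.} By \eqref{eq:omega} and the inequalities of H\"older and Bonami,
\[
\|1_{\Omega^c}f_z\|_2\le e^{-n/4}\|f_z\|_4\le e^{-n/4}3^{k/2}\|f_z\|_2\le\tfrac12\|f_z\|_2 .
\]
As $\|1_\Omega f_z\|_2\le1$, it follows that $\|f_z\|_2\le2$. Next, $N\beta^2=\kappa^2n$, so
\[
\|\Psi_z\|_2^2\le\sum_{j\le2k}\frac{(\kappa^2n)^j}{j!}\le(16\kappa^2)^{2k}e^{n/16}.
\]
Using $(28\kappa^2)^k\le e^{28\kappa^2k}\le e^{n/32}$ we obtain
\begin{equation}\label{eq:bad}
\bigl|\EE_T[1_{\Omega^c}f_z\Psi_z]\bigr|\le2\,(28\kappa^2)^k\,e^{-7n/32}\le2e^{-3n/16}\le2\cdot2^{-k/2}.
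\end{equation}

\emph{Step 2: tensors in $\Omega$.} Take $X(z)$ and $Y(T)$ from Lemma~\ref{lem:fact}, and set $Y(T)=0$ for $T\notin\Omega$. Then $1_\Omega(T) f_z(T)=\tr[X(z)Y(T)]$ for all $T$. Let $G$ be the matrix given by Proposition~\ref{prop:gram}. It satisfies $\|G\|_F\le1$, because $\|Y(T)\|_F\le\tr Y(T)\le1$. Writing $X_S=\EE_z[\phi_z^SX(z)]$, we have
\begin{equation}\label{eq:good}
\EE_z\EE_T[1_\Omega f_z\Psi_z]=\sum_{|S|\le2k}\beta^{|S|}\tr[X_S\widehat Y(S)]
=\sum_{|I\triangle J|\le2k}(\sqrt2\beta)^{|I|+|J|}\tr[X_{I\triangle J}G_{IJ}].
\end{equation}
All pairs with $|I|,|J|\le k$ occur in this sum. Since $\phi_z^{I\triangle J}=\phi_z^I\phi_z^J$, their total contribution is
\[
\EE_z\tr\Bigl[X(z)\sum_{|I|,|J|\le k}c_I(z)c_J(z)G_{IJ}\Bigr],\qquad c_I(z)=(\sqrt2\beta)^{|I|}\phi_z^I .
\]
This is nonnegative, because $G$ and $X(z)$ are positive semidefinite. By the Cauchy--Schwarz inequality, the other pairs contribute at most $\sqrt\Sigma$ in absolute value, where
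\[
\Sigma=\sum_{\substack{|I\triangle J|\le2k\\ |I|+|J|>k}}(2\beta^2)^{|I|+|J|}\,\|X_{I\triangle J}\|_F^2 .
\]

\emph{Step 3: the bound on $\Sigma$.} Let $s=|I\triangle J|$ and $t=|I\cap J|$, so that $|I|+|J|=s+2t$. Given $I\triangle J$ and $t$, there are at most $2^sN^t$ pairs $(I,J)$. Hence
\begin{equation}\label{eq:sigma}
\Sigma\le\sum_{\substack{s\le2k\\ s+2t>k}}(4\beta^4N)^t\,(4\beta^2)^s\sum_{|S|=s}\|X_S\|_F^2 .
\end{equation}
For $s\ge1$, enlarge the inner sum to a sum over ordered $s$-tuples of indices, with repetitions allowed. With $z'$ an independent copy of $z$, this gives
\[
s!\sum_{|S|=s}\|X_S\|_F^2\le\sum_{e_1,\ldots,e_s}\bigl\|\EE_z[(\phi_z)_{e_1}\cdots(\phi_z)_{e_s}X(z)]\bigr\|_F^2
=\EE_{z,z'}\bigl[\langle\phi_z,\phi_{z'}\rangle^s\tr[X(z)X(z')]\bigr].
\]
We have $0\le\tr[X(z)X(z')]\le R^2$. Also $\langle\phi_z,\phi_{z'}\rangle=\langle u,u'\rangle\langle v,v'\rangle\langle w,w'\rangle$ is a product of three independent sums of $n$ signs. By \eqref{eq:khin} and $s!\ge(s/e)^s$, for $1\le s\le2k$,
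\[
(4\beta^2)^s\sum_{|S|=s}\|X_S\|_F^2\le R^2\,\frac{(4\beta^2)^s(sn)^{3s/2}}{s!}\le R^2\Bigl(4e\kappa^2\sqrt{s/n}\Bigr)^s\le R^2\,4^{-s}.
\]
The final bound also holds for $s=0$. Moreover $4\beta^4N=4\kappa^4/n\le1/16$. Therefore \eqref{eq:sigma} gives
\[
\Sigma\le R^2\sum_{s+2t>k}4^{-s-2t}\le R^2\,2^{-k}\sum_{s,t\ge0}2^{-s-2t}\le4R^2\,2^{-k}.
\]
So \eqref{eq:good} is at least $-2R\,2^{-k/2}$. Together with \eqref{eq:bad}, this shows that $\EE_z\EE_{T\sim\mu_z}f_z(T)\ge-4R\,2^{-k/2}$.
\end{proof}

\paragraph{The tests}
Let $\cH_A=\Sym^a(\CC^{2n})$ and $\cH_B=\cP_b$. Their dimensions are $D_A$ and at most $D_B$. For $\omega\in\RR^n$ let $T(\omega)$ be the $n\times n$ matrix with entries $T(\omega)_{jl}=\sum_i\omega_iT_{ijl}$, and put
\[
O_T(\omega)=\frac1{10\sqrt n}\begin{pmatrix}0&T(\omega)\\T(\omega)^{\sfT}&0\end{pmatrix},
\qquad
F_T(\omega)=\frac12\im\Bigl[\Bigl(I+\frac{\ii}{\sqrt a}\,O_T(\omega)\Bigr)^{\ox a}\Bigr].
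\]
Here $\im Z=(Z-Z^\dagger)/(2\ii)$. The Hermitian matrix $F_T(\omega)$ commutes with permutations of the tensor factors, and we restrict it to $\cH_A$.

Let $e_\omega\in\cH_B$ be the vector with $e_\omega^\dagger y=y(\omega)$ for all $y\in\cH_B$, so that $\int e_\omega e_\omega^\dagger\,d\sigma=I$. Define
\begin{equation}\label{eq:test}
M_T=\int_{S^{n-1}}\frac{I+F_T(\omega)}2\ox e_\omega e_\omega^\dagger\ d\sigma(\omega).
\end{equation}
This is the Toeplitz operator on $\cH_A\ox\cP_b$ with matrix symbol $(I+F_T)/2$. For unit vectors $x\in\cH_A$ and $y\in\cH_B$,
\begin{equation}\label{eq:value}
(x\ox y)^\dagger M_T(x\ox y)=\frac12+\frac12\int x^\dagger F_T(\omega)x\ |y(\omega)|^2\,d\sigma(\omega).
\end{equation}

\begin{lemma}\label{lem:sound}
If $T\in\Omega$, then $M_T$ and $I-M_T$ are one-way tests, and $h_{\Sep}(M_T)\le\frac12+2\eps$.
\end{lemma}

\begin{proof}
For $T\in\Omega$ we have $\|O_T(\omega)\|\le\|\omega\|$ for all $\omega\in\RR^n$. On the sphere, the normal matrix $Z(\omega)=I+\ii O_T(\omega)/\sqrt a$ thus has norm at most $(1+1/a)^{1/2}$. Hence $\|F_T(\omega)\|\le\sqrt e/2<1$. The integrand in \eqref{eq:test} is a polynomial of degree at most $a+2b$. Replacing $\sigma$ by a cubature formula with positive weights that is exact in this degree puts $M_T$ in the form \eqref{eq:oneway} with $\sum_i\Pi_i=I$. The same then holds for $I-M_T$.

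Since $Z(-\omega)=Z(\omega)^\dagger$, the function $F_T$ is odd. Changing one tensor factor at a time gives, for $\omega,\omega'\in S^{n-1}$,
\[
\|F_T(\omega)-F_T(\omega')\|\le\frac{a\sqrt e}{2}\,\|Z(\omega)-Z(\omega')\|\le\sqrt a\,\|\omega-\omega'\| .
\]
So for every unit vector $x$, the function $x^\dagger F_T(\omega)x$ has mean zero and is $\sqrt a$-Lipschitz. By Lemma~\ref{lem:lip}, the integral in \eqref{eq:value} is at most $4\sqrt{ab/n}=4\eps$.
\end{proof}

\paragraph{The planted value}
For $z=(u,v,w)$ let $\hat u=u/\sqrt n$, and define the unit vectors
\[
x_z=\Bigl(\frac{(v,w)}{\sqrt{2n}}\Bigr)^{\ox a}\in\cH_A,\qquad
y_z(\omega)=q(\langle\omega,\hat u\rangle)\in\cH_B,\qquad\text{where }q=\frac{p_{b-1}+p_b}{\sqrt2}.
\]
Let $\rho_z=x_zx_z^\dagger\ox y_zy_z^\dagger$ and $V(z,T)=\tr[M_T\rho_z]$. This makes sense for every $T$, although $M_T$ need not be a test when $T\notin\Omega$. By \eqref{eq:value},
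\begin{equation}\label{eq:V}
V(z,T)=\frac12+\frac14\int\im\Bigl[\Bigl(1+\frac{\ii\,\xi}{a}\Bigr)^a\Bigr]\,y_z(\omega)^2\,d\sigma(\omega),
\qquad
\xi=\frac{\sqrt a}{10\sqrt n}\cdot\frac{v^{\sfT}T(\omega)w}{n}.
\end{equation}
In particular $V$ has degree at most $a$ in $T$.

\begin{lemma}\label{lem:complete}
There is a number $V_*\in[\frac12+6\eps,\frac12+12\eps]$ such that $\EE_{T\sim\mu_z}|V(z,T)-V_*|\le\kappa^2\eps^2$ for every $z$.
\end{lemma}

\begin{proof}
Draw $T$ from $\mu_z$ and, independently, $\omega$ from $y_z^2\,d\sigma$. Separating the mean of $T$ from its fluctuation gives
\[
\xi=\frac{\sqrt a}{10\sqrt n}\bigl(\kappa\langle\omega,u\rangle+\zeta(\omega)\bigr),
\qquad
\zeta(\omega)=\frac1n\sum_{i,j,l}(T_{ijl}-\beta u_iv_jw_l)\,\omega_iv_jw_l .
\]
For a fixed unit vector $\omega$, the coefficients $\omega_iv_jw_l/n$ form a unit vector. Hence $\EE\,\zeta(\omega)^2\le1$, and Hoeffding's inequality gives $\Pr[|\zeta(\omega)|>t]\le2e^{-t^2/2}$. Integrating this bound, $\EE\,\zeta(\omega)^{2j}\le2^{j+1}j!\le(4j)^j$ for $j\ge1$.

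We first compute the part of \eqref{eq:V} that is linear in $\xi$. By rotational symmetry about $\hat u$ and by \eqref{eq:rec}, we have $\int\omega\,y_z^2\,d\sigma=\alpha_b\hat u$. Therefore
\[
\frac12+\frac14\int\xi\,y_z^2\,d\sigma=V_*+\frac{\sqrt a\,\alpha_b}{40\sqrt n}\,\zeta(\hat u),
\qquad V_*=\frac12+\frac{\kappa}{40}\sqrt a\,\alpha_b .
\]
By \eqref{eq:alpha} and \eqref{eq:params}, $\eps/2\le\sqrt a\,\alpha_b\le\eps$. So $V_*$ lies in the stated interval, and the term containing $\zeta(\hat u)$ has mean absolute value at most $\eps/(40\sqrt n)\le\eps^2/40$.

Next we bound the higher terms. By \eqref{eq:rec} and \eqref{eq:alpha}, multiplication by $t$ has norm at most $2\sqrt{(m+1)/n}$ on univariate polynomials of degree at most $m$. Applying this $j$ times to $q$ gives
\[
\EE\,\langle\omega,u\rangle^{2j}=n^j\,\|t^jq\|_2^2\le\bigl(4(b+j)\bigr)^j\le(8bj)^j .
\]
By Minkowski's inequality,
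\[
\|\xi\|_j\le\|\xi\|_{2j}\le\frac{\sqrt a}{10\sqrt n}\bigl(\kappa\sqrt{8bj}+2\sqrt j\bigr)\le\frac{\kappa\eps}{2}\sqrt j .
\]
Since $j^{j/2}\le j!$ and $\kappa\eps\le1$, the binomial expansion gives
\[
\EE\,\Bigl|\im\Bigl[\Bigl(1+\frac{\ii\xi}a\Bigr)^a\Bigr]-\xi\Bigr|\le\sum_{j\ge3}\frac{\EE|\xi|^j}{j!}\le\sum_{j\ge3}\Bigl(\frac{\kappa\eps}2\Bigr)^j\le\frac{(\kappa\eps)^3}{4}.
\]
Altogether, $\EE|V-V_*|\le\eps^2/40+(\kappa\eps)^3/16\le\kappa^2\eps^2$.
\end{proof}

We can now prove Theorem~\ref{thm:param}. A one-way test on a product of subspaces of $\CC^{d_A}$ and $\CC^{d_B}$ can be extended by zero. It remains one-way, and its value $h_{\Sep}$ does not change. We do this without further mention, and write $r$ for the size of $K$.

\begin{proof}[Proof of Theorem \ref{thm:param}(i)]
By Lemma~\ref{lem:sound}, $h_K(M_T)\le\gamma:=\frac12+3\eps$ for all $T\in\Omega$. The function $V$ has degree at most $a\le k$ in $T$. By Lemma~\ref{lem:complete} and $\kappa^2\eps\le1$, its planted mean is at least $\frac12+5\eps$. Proposition~\ref{prop:planted} and \eqref{eq:params} give
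\begin{equation}\label{eq:final}
4(r+1)\,2^{-k/2}\ge\eps\ge n^{-1/2}.
\end{equation}
Recall that $k$ is proportional to $n$ and that $n\ge\eps_0^{-2}$. If $\eps_0$ is a small enough absolute constant, then \eqref{eq:final} implies $r\ge e^{c_0n}$ for an absolute constant $c_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:param}(ii)]
Put $\eta=(1-\delta_0)/5$ and $\eps_1=\min\{\eps_0,\eta/\kappa^2\}$. Choose $s_0$ with $e^{-s_0\eps_1^2/2}\le\eta$, so that $e^{-2s_0\eps^2}\le\eta$.

For $T\in\Omega$ define a test $M'_T$ on $\cH_A^{\ox2s_0}\ox\cH_B^{\ox2s_0}$ as follows. Apply the measurement $\{M_T,I-M_T\}$ to each of the $2s_0$ pairs of registers, and divide the pairs into two groups of $s_0$. Accept if at least $(\frac12+3\eps)s_0$ pairs pass in each group. This test is one-way, since $B$ can measure all its registers first.

Both $M_T$ and $I-M_T$ are sums of tensor products of positive semidefinite matrices. So if the input is separable, the state of the remaining registers stays separable after conditioning on any sequence of outcomes. By Lemma~\ref{lem:sound}, each pair then passes with conditional probability at most $\frac12+2\eps$. The Azuma--Hoeffding inequality, applied to the first group, gives $h_{\Sep}(M'_T)\le e^{-2s_0\eps^2}\le\eta$. Thus $h_K(M'_T)\le\gamma:=\delta_0+\eta=1-4\eta$.

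On the product state $\rho_z^{\ox2s_0}$ the test accepts with probability
\[
V'(z,T)=H\bigl(V(z,T)\bigr)^2,\qquad H(p)=\sum_{j\ge(1/2+3\eps)s_0}\binom{s_0}{j}p^j(1-p)^{s_0-j}.
\]
We use this formula to define $V'$ for all $T$. It has degree at most $2s_0a\le ab\le k$ in $T$. It is also nonnegative everywhere, which is the reason for using two groups.

By Lemma~\ref{lem:complete} and Markov's inequality, $|V-V_*|\le2\eps$ with $\mu_z$-probability at least $1-\kappa^2\eps/2\ge1-\eta$. On this event $\frac12+4\eps\le V\le1$, so $H(V)\ge1-\eta$ by Hoeffding's inequality. The planted mean of $V'$ is therefore at least $(1-\eta)^3\ge\gamma+\eta$. Since $\eta\ge\eps$, Proposition~\ref{prop:planted} again gives \eqref{eq:final}, and hence $r\ge e^{c_0n}$.
\end{proof}

\paragraph{Choice of parameters}
To deduce Theorem~\ref{thm:main} we take $a=b=m$, in which case $D_A,D_B\le(2n)^m$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
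Suppose first that $\delta\le\eps_0/2$. Let $m$ be the largest positive integer with $(m/\delta)^{2m}\le d$. It exists because $\delta^{-2}\le d$. Put $n=\lfloor m^2/(2\delta^2)\rfloor$, so that $n\ge m^2/(4\delta^2)$. Then $\delta\le\eps\le2\delta\le\eps_0$ and $(2n)^m\le d$. Theorem~\ref{thm:param}(i) gives $\log r\ge c_0n$.

Since $1/\delta\ge e$, we have $m+1\le2m\le\log d$. By the maximality of $m$,
\[
\log d<2(m+1)\log\frac{m+1}{\delta}\le2m\log L .
\]
Hence $n\ge L/(16\log^2L)$, as required.

Now suppose that $\eps_0/2<\delta\le\delta_0$. Then $L/\log^2L\le\eps_0^{-2}(\log d/\log\log d)^2$. Take $\eps_1$ and $s_0$ from Theorem~\ref{thm:param}(ii), and put
\[
m=\Bigl\lfloor\frac{\log d}{6s_0\log\log d}\Bigr\rfloor,\qquad n=\bigl\lceil m^2/\eps_1^2\bigr\rceil .
\]
If $d$ is large enough in terms of $\delta_0$, then $m\ge2s_0$, $\eps_1/2\le\eps\le\eps_1$ and $2n\le\log^3d$. The last inequality implies $(2n)^{2s_0m}\le d$. So $\log r\ge c_0n\ge c_0m^2$, which has the required order. For the finitely many remaining values of $d$, it suffices to decrease $c$. Indeed $r\ge2$, because $\Sep(d,d)$ is not contained in a line.
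\end{proof}

\paragraph{Tightness}
For one-way tests, \eqref{eq:bcy} gives error $\delta$ at a level $\ell=O(\delta^{-2}\log d)$. The corresponding relaxation has size at most $2(\ell+1)d^{\ell+1}=\exp(O(L))$.

For general tests, consider the states that have an extension supported on $\Sym^\ell(\CC^d)\ox\Sym^\ell(\CC^d)$. They form a relaxation of size $2\binom{d+\ell-1}{\ell}^2$. By \cite[Theorem 1.4]{JWX26}, each of them is within trace distance $\sqrt{d-1}/(2\ell)$ of $\Sep(d,d)$. This gives size $2^{O(d)}$ at $\delta=d^{-1/2}$, and size $2^{o(d)}$ whenever $\delta\sqrt d\to\infty$. At $\delta=d^{-1/2}$ we have $L/\log^2L\ge d/9$, so by Theorem~\ref{thm:main} the optimal size is $2^{\Theta(d)}$.

\section{Relation to the DPS hierarchy}\label{sec:dps}

\subsection{The size of a level}

A state $\rho$ belongs to $\DPS_\ell(d_A,d_B)$ if it is the marginal on $AB_1$ of a state on $AB_1\cdots B_\ell$ with two properties. The extension is supported on $\CC^{d_A}\ox\Sym^\ell(\CC^{d_B})$, and its partial transpose on $B_1\cdots B_s$ is positive semidefinite for each $s=0,\ldots,\ell$. We refer to \cite[Section 4]{FF21} for the dual description by sums of squares.

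The partial transpose on $B_1\cdots B_s$ is supported on $\CC^{d_A}\ox\Sym^s(\CC^{d_B})\ox\Sym^{\ell-s}(\CC^{d_B})$. A Hermitian semidefinite constraint can be written as a real one of twice the order. Hence $\DPS_\ell(d_A,d_B)$ is a semidefinite relaxation of size at most
\begin{equation}\label{eq:dpssize}
2(\ell+1)\,d_A\binom{d_B+\ell-1}{\ell}^2 .
\end{equation}

\subsection{Lower bound on the level}

To bound the level, we make the extended system as small as possible by taking $b=1$ in Theorem~\ref{thm:param}.

\begin{proof}[Proof of Theorem \ref{thm:dps}]
Choose $\delta_1\le\eps_0/5$ so that $25\delta^2\log(\delta^{-2})\le c_0/2$ for all $0<\delta\le\delta_1$. Put
\[
b=1,\qquad a=\Bigl\lfloor\min\Bigl\{\delta^2d_B,\ \frac{\log d_A}{\log(\delta^{-2})}\Bigr\}\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac{a}{9\delta^2}\Bigr\rfloor .
\]
The assumption $d_A,d_B\ge\delta^{-2}$ gives $a\ge1$. We have $n\ge a/(25\delta^2)$, so $\delta\le\eps\le5\delta\le\eps_0$. Furthermore
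\[
D_A\le(3en/a)^a\le\delta^{-2a}\le d_A,\qquad D_B=n+1\le a/\delta^2\le d_B .
\]
The coordinate inclusions embed $\DPS_\ell(D_A,D_B)$ in $\DPS_\ell(d_A,d_B)$. Extending tests by zero, we see that $\DPS_\ell(D_A,D_B)$ also has error at most $\delta$ on one-way tests. By Theorem~\ref{thm:param}(i) and \eqref{eq:dpssize},
\[
c_0n\le\log(2\ell+2)+a\log(\delta^{-2})+2\log\binom{n+\ell}{\ell}
\le\frac{c_0n}{2}+\ell\Bigl(4+2\log\Bigl(1+\frac n\ell\Bigr)\Bigr).
\]
The function $t\,(4+2\log(1+1/t))$ tends to zero as $t\to0$. So $\ell/n$ is bounded below by a positive absolute constant. Finally,
\[
n\ge\frac{a}{25\delta^2}\ge\frac1{100}\min\Bigl\{d_B,\ \frac{\log d_A}{\delta^2\log(1/\delta)}\Bigr\}.\qedhere
\]
\end{proof}

\section{Conclusions}

For one-way tests and errors between $d^{-1/2}$ and any fixed $\delta_0<1$, the DPS hierarchy is optimal among all semidefinite relaxations, up to a factor $O(\log^2L)$ in the logarithm of the size. This factor comes from the dimensions of $\Sym^a(\CC^{2n})$ and $\cP_b$, and we have not determined whether it can be removed. For general tests at constant error, a large gap remains between Theorem~\ref{thm:main} and the upper bound $\exp(O(\sqrt d\log d))$ of \cite{JWX26}. Any lower bound beyond $d^{O(\log d)}$ would have to use tests that are not one-way.

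\appendix

\section{Gram matrices of smoothed functions (Proposition \ref{prop:gram})}\label{app:gram}

We prove the case $N=1$ and then apply it to one variable at a time.

\paragraph{One variable}
Write $Y(T)=Y_0+TY_1$ for $T=\pm1$, so that $\EE\|Y\|_F^2=\|Y_0\|_F^2+\|Y_1\|_F^2$. The matrices
\[
Z_\pm=Y_0\pm\beta Y_1=\frac{1\pm\beta}2\,Y(1)+\frac{1\mp\beta}2\,Y(-1)
\]
are positive semidefinite. Define symmetric matrices $P$ and $Q$ by $P\pm Q=Z_\pm^{1/2}$. Then $P\ge0$ and
\begin{equation}\label{eq:PQ}
P^2+Q^2=Y_0,\qquad PQ+QP=\beta Y_1 .
\end{equation}
Put $\lambda=1/(2\beta^2)\ge2$ and
\[
G=UU^{\sfT},\qquad U=\begin{pmatrix}P\\ \sqrt\lambda\,Q\end{pmatrix},
\]
with blocks indexed by $\emptyset$ and $\{1\}$. The two identities in \eqref{eq:PQ} are exactly \eqref{eq:gram}. It remains to bound
\begin{equation}\label{eq:Gnorm}
\|G\|_F^2=\|U^{\sfT}U\|_F^2=\|Y_0+(\lambda-1)Q^2\|_F^2=\|Y_0\|_F^2+2(\lambda-1)\tr[P^2Q^2]+(\lambda^2-1)\tr[Q^4].
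\end{equation}

Since $\tr[PQPQ]=\|P^{1/2}QP^{1/2}\|_F^2\ge0$, the second identity in \eqref{eq:PQ} gives
\begin{equation}\label{eq:first}
\beta^2\|Y_1\|_F^2=2\tr[P^2Q^2]+2\tr[PQPQ]\ge2\tr[P^2Q^2].
\end{equation}
Next, the formula for $Z_\pm$ shows that $(1-\beta)Z_\pm\le(1+\beta)Z_\mp$, and hence $(1-\beta)^2Z_\pm\le(1+\beta)^2Z_\mp$. The square root is operator monotone, so $(1-\beta)(P\pm Q)\le(1+\beta)(P\mp Q)$. This simplifies to $\pm Q\le\beta P$. In an orthonormal eigenbasis of $Q$, with eigenvalues $\theta_i$, we get $P_{ii}\ge|\theta_i|/\beta$. In the same basis, \eqref{eq:PQ} gives $\beta(Y_1)_{ii}=2P_{ii}\theta_i$. Thus $|(Y_1)_{ii}|\ge2\theta_i^2/\beta^2$, and
\begin{equation}\label{eq:second}
\tr[Q^4]\le\frac{\beta^4}{4}\,\|Y_1\|_F^2 .
\end{equation}
Substituting \eqref{eq:first} and \eqref{eq:second} in \eqref{eq:Gnorm} yields
\[
\|G\|_F^2\le\|Y_0\|_F^2+\Bigl(\lambda\beta^2+\frac{\lambda^2\beta^4}4\Bigr)\|Y_1\|_F^2=\|Y_0\|_F^2+\frac9{16}\|Y_1\|_F^2\le\EE\|Y\|_F^2 .
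\]

\paragraph{Several variables}
Assume the proposition holds for $N-1$ variables and all matrix orders. Write $T=(T',T_N)$ and $Y(T)=Y_0(T')+T_NY_1(T')$. For each $T'$, the one-variable case gives a matrix $\Gamma(T')\in\bS_+^{2m}$, with blocks $\Gamma_{ij}(T')$ for $i,j\in\{0,1\}$, such that $\|\Gamma(T')\|_F^2\le\EE_{T_N}\|Y(T',T_N)\|_F^2$ and
\begin{equation}\label{eq:step}
Y_0=\Gamma_{00}+2\beta^2\,\Gamma_{11},\qquad \beta Y_1=\sqrt2\beta\,(\Gamma_{01}+\Gamma_{10}).
\end{equation}
Apply the induction hypothesis to the function $T'\mapsto\Gamma(T')$. We obtain $G\ge0$, with blocks $G_{I'J'}$ of order $2m$ indexed by $I',J'\subseteq[N-1]$, such that
\[
\|G\|_F^2\le\EE_{T'}\|\Gamma(T')\|_F^2\le\EE_T\|Y(T)\|_F^2,
\qquad
\beta^{|S'|}\widehat\Gamma(S')=\sum_{I'\triangle J'=S'}(\sqrt2\beta)^{|I'|+|J'|}G_{I'J'} .
\]
Split each $G_{I'J'}$ into four blocks of order $m$. Label their rows by $I'$ and $I'\cup\{N\}$, and their columns by $J'$ and $J'\cup\{N\}$. Now take the Fourier coefficient at $S'$ in \eqref{eq:step} and multiply by $\beta^{|S'|}$. The first identity becomes \eqref{eq:gram} for $S=S'$, and the second becomes \eqref{eq:gram} for $S=S'\cup\{N\}$. \qed

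\section{Normalized factorizations (Lemma \ref{lem:fact})}\label{app:fact}

Write $K=\pi(\bS^r_+\cap W)$. By passing to the smallest face of $\bS_+^r$ that contains $\bS^r_+\cap W$, which can only decrease $r$, we may assume that $W$ contains a positive definite matrix. Strong duality then holds with dual attainment. Since $h_K(M_T)\le\gamma$, there are a matrix $Y_T\ge0$ and a number $\nu_T\ge0$ such that
\[
\gamma-\tr[M_T\,\pi(X)]=\tr[XY_T]+\nu_T\qquad\text{for all }X\in W .
\]
Choose $X_z\in\bS^r_+\cap W$ with $\pi(X_z)=\rho_z$. The matrices $X(z)=X_z\oplus1$ and $Y(T)=Y_T\oplus\nu_T$ have order $r+1$ and give the required identity.

To normalize them, first compress all matrices to the span of the ranges of the $X(z)$. The convex hull of the $X(z)$ then contains a positive definite matrix. Let $\bar X$ maximize the determinant on this compact set. Replace $X(z)$ by $\bar X^{-1/2}X(z)\bar X^{-1/2}$ and $Y(T)$ by $\bar X^{1/2}Y(T)\bar X^{1/2}$. These operations preserve $\tr[X(z)Y(T)]$, and the maximizer of the determinant is now the identity matrix.

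First-order optimality gives $\tr[X(z)-I]\le0$, so $\tr X(z)\le r+1$. Since $I$ is a convex combination of the $X(z)$, we also have
\[
\tr Y(T)\le\max_z\tr[X(z)Y(T)]\le\gamma\le1 .
\]
This proves the lemma. \qed

\end{document}
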